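\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Scenario reuse in distributed constrained optimization: overfitting and sharp sample size limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed scenario optimization an agent imposes the same sampled constraints at every iteration, although its local objective depends on its own earlier answers. We determine how many scenarios this requires, for arbitrary convex constraints in $n\geq 3$ variables and violation level $\eps$. We first show that the proximal algorithm of Margellos, Falsone, Garatti and Prandini can overfit. Its worst-case probability of violation grows linearly with the iteration count, and its limit can be an optimizer that violates every constraint that was not sampled. Our main result is that no other use of the data avoids this growth. Answering $k$ adaptively chosen convex programs without loss of optimality takes $\Theta(kn/\eps)$ scenarios, even for randomized rules, in contrast with the $\sqrt{k}$ dependence familiar from adaptive data analysis. A relative tolerance $\gamma$, on the other hand, permits unlimited reuse, and the number of scenarios needed is asymptotic to $\frac{n-1}{2}\ln(1/\gamma)/\ln\frac{1}{1-\eps}$ as $\gamma\to0$. This limit is attained by a local constraint tightening that certifies all remaining points at once, with no dependence on Lipschitz constants, conditioning, or the number of agents.
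\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ata} driven optimization over a network is an iterative process. Each agent stores some realizations (scenarios) of an uncertain parameter, solves a local program subject to the corresponding constraints, transmits the solution, and then solves a new program built from the messages it receives. In the scheme of Margellos, Falsone, Garatti and Prandini \cite{MFGP} the scenarios are drawn once and serve for all iterations. This sets it apart from methods such as \cite{LeeNedic}, which consume new data at each step. The theory used to certify the outcome \cite{CalCam,CamGar} concerns one program, whose objective and tie-break rule are fixed before the data are seen. The programs an agent actually solves are not of this kind, since its incoming messages depend on its earlier solutions, and hence on its own scenarios. It is therefore natural to ask how often a set of scenarios can be reused.

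\subsection{Contributions of this work}
We study this question for general convex constraints in $n$ variables. By the risk of a point we mean the probability that it violates a new constraint.

We start with the algorithm of \cite{MFGP}. Counting support constraints shows that, with $N$ scenarios, its $k$-th iterate has expected risk at most $kn/(N+1)$. We prove that this is asymptotically attained with $n-2$ in place of $n$ (Theorem \ref{thm:overfit}). Already for $n=3$ the algorithm can stop at an exact optimizer whose risk is arbitrarily close to one, however large $N$ is. Thus, contrary to a remark in \cite{MFGP}, the algorithm cannot act as its own tie-break rule.

One may hope to do better by randomizing, subsampling or aggregating. Our main result (Theorem \ref{thm:main}) excludes this. Suppose that an agent must answer $k$ adaptively chosen programs, each with risk at most $\eps$ and with a cost no worse than the robust optimum. To succeed with confidence $1-\beta$, a number of scenarios of order
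\[
\big(kn+\ln(1/\beta)\big)/\eps
\]
is necessary and sufficient. The lower bound holds for every rule, and only uses projection problems.

We then show that any positive relative tolerance $\gamma$ on the cost removes the dependence on $k$. We certify simultaneously all points that lie at relative depth $\gamma$ in the sampled feasible set (Theorem \ref{thm:deep}), and prove that the resulting sample size is optimal as $\gamma\to0$, including its leading constant (Theorem \ref{thm:limit}). The agents can impose this depth locally. The algorithm of \cite{MFGP} then produces certified points after finitely many iterations, whether or not the optimizer is unique (Corollary \ref{cor:alg}).

\subsection{Related work}
The bounds of \cite{CalCam,CamGar} have been extended to general compression schemes \cite{CamGarJMLR}, to ordered decision rules, with sharp constants \cite{CalFound}, and to agents with private data, with joint guarantees that remain bounded as the network grows \cite{Multi}. In \cite{CalSim} one decision is certified against a nested family of tests. These results are informative when few scenarios determine the decision. Compression sizes add up along a sequence of programs \cite{Cascade,Cummings}, which gives our upper bound of order $kn$. The new part of Theorems \ref{thm:overfit} and \ref{thm:main} is the lower bounds.

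Guarantees for all feasible points are available if the constraints have finite Vapnik--Chervonenkis (VC) dimension \cite{Alamo}, which fails for general convex sets even in the plane. They are also available under a margin \cite{Luedtke,Lauer}. The closest of these results is \cite{Luedtke}, where a covering argument gives a sample size of order $n\ln(LD/\gamma)/\eps$ for $L$-Lipschitz constraint functions, a domain of diameter $D$ and an absolute margin $\gamma$. For symmetrically distributed halfspaces, a bound with a relative margin appears in dual form in \cite{Hayakawa}. Particular subsets of the feasible region are certified in \cite{Grammatico,Mammarella}. Theorem \ref{thm:deep} covers arbitrary convex sets, is affine invariant, and replaces the covering exponent $n$ by the optimal one, $(n-1)/2$.

Data reuse is the subject of adaptive data analysis \cite{Dwork}. There, a sample size growing like $\sqrt{k}$, up to logarithms, suffices for $k$ statistical or approximate minimization queries \cite{Bassily} and for medians over a finite range \cite{FeldmanSteinke}. For statistical queries this growth is also necessary \cite{SteinkeUllman}. We are not aware of an earlier lower bound linear in $k$ for convex programs. Our proof follows the pattern of \cite{HardtUllman,SteinkeUllman}, in which sample points are identified and then made useless. The identification step adapts the interior point fingerprinting idea of \cite{Bun} and the Ramsey argument of \cite{ALMM}, both developed for differential privacy.

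Finally, gradient descent is known to overfit Lipschitz losses when the dimension grows with the sample size \cite{Amir,Livni}. We borrow from this literature the idea of storing the sample in the iterates. Table \ref{tab:lit} summarizes the comparison.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Convex programs & Order of $\eps N$ & Reference\\ \hline\hline
one, fixed in advance & $n$ & \cite{CamGar}\\ \hline
$k$ adaptive, exact & at most $kn$ & by compression\\
 & at least $kn$ & Theorem \ref{thm:main}\\ \hline
unlimited, & at most $n\ln(LD/\gamma)$ & \cite{Luedtke}\\
tolerance $\gamma\to0$ & $\sim\frac{n-1}{2}\ln(1/\gamma)$ & Theorem \ref{thm:limit}\\ \hline
\end{tabular}
\caption{Sample sizes for fixed confidence and small $\eps$.}
\label{tab:lit}
\end{table}

\subsection{Structure of the paper}
Section \ref{sec:reuse} formulates the problem and states the results on exact optimization. Section \ref{sec:unlimited} treats positive tolerance and returns to the distributed algorithm. The theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:concl} lists what remains open. Auxiliary lemmas are proved in the Appendix.

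\subsection*{Notation}
$\B$ is the closed Euclidean unit ball of $\R^n$, and $\B_2$ that of $\R^2$. We write $\co(X)$ for the convex hull of $X$ and $X^\circ=\{a:a^\top x\leq1\text{ for all }x\in X\}$ for its polar. Sums and differences of sets are taken elementwise. $\Bin(N,p)$ is a binomial random variable. $\mathbb{P}$ is the law of one scenario, while $\Pr$ and $\E$ refer to all sources of randomness. As in \cite{MFGP}, measurability is assumed throughout.

\section{Scenario reuse in distributed optimization}\label{sec:reuse}
\subsection{Problem set-up}
In \cite{MFGP}, agent $i=1,\ldots,m$ has a convex cost $f_i:\R^n\to\R$ and a set $K_i$, the intersection of its sampled constraints. It performs the updates
\begin{align}
z_i(t)&=\textstyle\sum_{j=1}^m a^i_j(t)x_j(t),\nonumber\\
x_i(t+1)&=\arg\min_{x\in K_i}\ f_i(x)+\tfrac{1}{2c(t)}\|x-z_i(t)\|^2. \label{eq:alg}
\end{align}
By \cite[Theorem 1]{MFGP}, all iterates converge to a common minimizer of $\sum_if_i$ over $\bigcap_iK_i$ under the following conditions. The sets $K_i$ are compact and convex, with a common interior point. The weights are doubly stochastic, and the diagonal and the nonzero ones are bounded away from zero. The links used infinitely often form a strongly connected graph and recur at bounded intervals. The positive sequence $c(t)$ is non-increasing and square summable, but not summable.

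We concentrate on one agent and drop its index. An \emph{instance} consists of a probability space $(\Delta,\mathbb{P})$ and constraint sets $X(\delta)\subset\R^n$, $\delta\in\Delta$, subject to the following.

\begin{assumption}\label{ass:main}
[Convexity, compactness and interior point] Each $X(\delta)$ is a closed convex subset of $\B$, and any finitely many of these sets have a common interior point.
\end{assumption}

The unit radius only fixes the scale. Given independent scenarios $\delta^{(1)},\ldots,\delta^{(N)}$ with law $\mathbb{P}$, let
\[
K=\bigcap_{j=1}^NX(\delta^{(j)}),\qquad X_\Delta=\bigcap_{\delta\in\Delta}X(\delta)
\]
be the sampled and the robust feasible set. The latter is non-empty by compactness. The \emph{risk} of $x$ is
\[
V(x)=\mathbb{P}\{\delta\in\Delta:\ x\notin X(\delta)\}.
\]

At round $t=1,\ldots,k$ the agent receives a convex function $g_t:\R^n\to\R$, the \emph{query}, and returns a point $x(t)$, the \emph{reply}. The network may choose $g_t$ on the basis of the instance, the earlier replies, and randomness of its own. If scenarios are private and the initial points do not depend on them, \eqref{eq:alg} is of this form. For $f_i=0$ it amounts to the \emph{projection query} $g(x)=\|x-z\|^2$.

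\subsection{The risk of the proximal iterates}
The \emph{plain rule} replies with the lexicographically smallest minimizer of $g_t$ over $K$. This is the rule used in \eqref{eq:alg}. A standard compression argument gives the following bound.

\begin{proposition}\label{prop:plain}
Consider Assumption \ref{ass:main} and the plain rule, and let $\bar V=\mathbb{P}\{\delta:x(t)\notin X(\delta)\text{ for some }t\leq k\}$. Then $\E\bar V\leq kn/(N+1)$ and, for all $\eps,\theta\in(0,1)$,
\begin{equation}\label{eq:plain}
\Pr\{\bar V>\eps\}\leq\theta^{-kn}\big(1-(1-\theta)\eps\big)^N.
\end{equation}
\end{proposition}

\begin{proof}
Fix the randomness of the network, and let $K=\B$ for an empty sample. The points $x\in\B$ for which $(g_t(x),x)$ lexicographically precedes $(g_t(x(t)),x(t))$ form a convex set disjoint from $K$. By Helly's theorem, it is disjoint from the intersection of at most $n$ sampled constraints. By induction on $t$, there is thus a set of at most $kn$ scenarios such that every subsample containing it produces the same queries and replies.

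Apply this to $N+1$ scenarios. At most $kn$ of them are violated by the replies computed from the other $N$, and exchangeability gives the bound on $\E\bar V$.

Next, keep each of the $N$ scenarios independently with probability $\theta$. With conditional probability at least $\theta^{kn}$ the replies are unchanged, and then they satisfy all discarded constraints. The discarded scenarios are independent of the retained ones. If $R$ is their number, we get $\theta^{kn}\Pr\{\bar V>\eps\}\leq\E(1-\eps)^R$, which is \eqref{eq:plain}.
\end{proof}

Since \eqref{eq:alg} converges, one might expect the factor $k$ to be an artifact of the proof. It is not, even for a single agent.

\begin{thm}\label{thm:overfit}
Fix $n\geq3$, $N,k\geq1$, $\zeta>0$ and any positive sequence $c(t)$. There are an instance satisfying Assumption \ref{ass:main}, a convex cost $f$ and an initial point $x(0)\in X_\Delta$ such that, for every sample, iteration \eqref{eq:alg} with $m=1$ reaches a minimizer of $f$ over $K$ at step $k$ and stays there. Moreover:
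\begin{enumerate}
\item With $Y\sim\Bin(N+1,1/(n-2))$,
\begin{equation}\label{eq:overfit}
\E V(x(k))\geq\frac{n-2}{N+1}\,\E\min\{k,Y\}-\zeta.
\end{equation}
The first term is at least $\frac12\min\{1,k(n-2)/(N+1)\}$, and is asymptotic to $k(n-2)/(N+1)$ as $N\to\infty$.
\item If $k>N$, then $x(k)$ violates every constraint that was not sampled, and $V(x(k))\geq1-\zeta$ for every sample.
\end{enumerate}
\end{thm}

\begin{remark}[Tie-breaking]
Identical agents with common scenarios and a common initial point follow the same trajectory on any network. The discussion after Theorem 2 of \cite{MFGP} argues that, being deterministic, \eqref{eq:alg} is an admissible tie-break rule, so that the scenario bound with $n$ support constraints applies to its limit. Part 2) shows that this is incorrect. The convergence theorem of \cite{MFGP} is not affected, nor are its feasibility results for unique optimizers. Uniqueness does not protect the iterates, however. With a linear cost, our example has the same first $k$ iterates and a unique optimizer of risk zero.
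\end{remark}

\subsection{Statement of the main result}
We now allow an arbitrary \emph{rule}: a possibly randomized map from the sets $X(\delta^{(1)}),\ldots,X(\delta^{(N)})$ and the history of the interaction to the next reply. The rule has no other knowledge of the instance, and its replies need not belong to $K$. A reply $x$ to the query $g$ is \emph{valid} with tolerance $\gamma\geq0$ if
\begin{equation}\label{eq:valid}
V(x)\leq\eps\quad\text{and}\quad g(x)\leq\min_{X_\Delta}g+\gamma\osc g,
\end{equation}
where $\osc g=\max_{2\B}g-\min_{2\B}g$. For $\gamma=0$ these are the two properties that the scenario approach provides for one program.

For given $n$ and $\eps$, let $\beta^*(N,k,\gamma)$ be the minimax probability that some of the $k$ replies is not valid. Here the infimum is over rules, and the supremum over instances and network strategies. Let $N^*(k,\gamma)$ be the least $N$ with $\beta^*(N,k,\gamma)\leq\beta$. We allow $k=\infty$. Note that $\beta^*$ is non-increasing in $\gamma$.

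\begin{thm}\label{thm:main}
Let $n\geq3$, $\eps<1/2$ and $k<\infty$. Even if only projection queries are allowed,
\begin{equation}\label{eq:main}
\lim_{\gamma\downarrow0}\beta^*(N,k,\gamma)\geq\Pr\Big\{\Bin(N,2\eps)\leq\frac{k(n-2)}{2}\Big\}.
\end{equation}
In particular, for $\eps\leq1/4$ and $\beta\leq1/2$,
\begin{align}
\frac1\eps\max\Big\{\frac{k(n-2)}{8},\frac13\ln\frac1\beta\Big\}&\leq N^*(k,0)\nonumber\\
&\leq\Big\lceil\frac2\eps\Big(kn+\ln\frac1\beta\Big)\Big\rceil. \label{eq:mainN}
\end{align}
\end{thm}

The plain rule is therefore optimal up to a constant. Taking $\theta$ close to one in \eqref{eq:plain}, the gap tends to at most $4n/(n-2)$ as $k\to\infty$. Drawing fresh scenarios at each round takes $O(k(n+\ln(k/\beta))/\eps)$ of them in total. Hence, when $n\geq\ln(k/\beta)$, reuse saves at most a constant factor in the worst case.

\section{Dealing with an unlimited number of iterations}\label{sec:unlimited}
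By Theorem \ref{thm:main}, $N^*(\infty,0)=\infty$. We now quantify the effect of a positive tolerance.

\subsection{A naive result}
Fix a $\gamma$-net of $\B$ with at most $(3/\gamma)^n$ points, project each of them on $K$, and reply with the projection of least cost. Every point of $X_\Delta$ is within $\gamma$ of one of these projections, and a convex $g$ is Lipschitz on $\B$ with constant $\osc g$. So the cost condition in \eqref{eq:valid} holds. A union bound and \eqref{eq:plain}, with $k=1$ and $\theta=1/2$, give the following.

\begin{proposition}\label{prop:net}
For $\gamma\in(0,1]$, $N^*(\infty,\gamma)\leq\big\lceil\frac2\eps\big(n\ln\frac6\gamma+\ln\frac1\beta\big)\big\rceil$.
\end{proposition}

This rule certifies a finite set of points, which differs from agent to agent, so it is of no use for reaching consensus. Moreover, its exponent $n$ is not the right one.

\subsection{A tighter result}
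For a compact convex set $K$ with non-empty interior, let
\begin{equation}\label{eq:deep}
K^\gamma=\Big\{x:\ x+\frac{\gamma}{n+1}(K-K)\subseteq K\Big\}.
\end{equation}
We call its points \emph{$\gamma$-deep}. The set $K^\gamma$ is compact and convex, and the construction commutes with invertible affine maps. For a polytope it moves each facet inwards by the fraction $\gamma/(n+1)$ of the width of $K$ in the normal direction.

The barycenter $b$ of $K$ satisfies $b-K\subseteq n(K-b)$, see \cite{Schneider}. Hence $K-K\subseteq(n+1)(K-b)$, and
\begin{equation}\label{eq:shrink}
(1-\gamma)K+\gamma b\subseteq K^\gamma .
\end{equation}

\begin{thm}\label{thm:deep}
Consider Assumption \ref{ass:main}, and let $n\geq2$, $\eps\leq1/2$, $\gamma\in(0,1]$. Then
\begin{align}
&\Pr\{V(x)>\eps\text{ for some }x\in K^\gamma\}\nonumber\\
&\qquad\leq\bar\beta:=(2nN)^{8n}\,\gamma^{-(n-1)/2}\,(1-\eps)^N. \label{eq:betabar}
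\end{align}
\end{thm}

The statement covers any $\gamma$-deep point, however it was computed. We have not optimized the factor $(2nN)^{8n}$, and for well conditioned problems with moderate $\gamma$ the bound of \cite{Luedtke} can be numerically smaller. The other two factors cannot be improved by any rule.

\begin{thm}\label{thm:limit}
Let $n\geq2$, $\eps\leq1/2$ and $0<\gamma\leq1/18$. Then
\begin{equation}\label{eq:limit}
1-e^{-(18\gamma)^{-(n-1)/2}(1-\eps)^N}\leq\beta^*(N,\infty,\gamma)\leq\bar\beta,
\end{equation}
where the lower bound only uses projection queries. Consequently, for fixed $n,\eps,\beta$ and $\gamma\to0$,
\begin{equation}\label{eq:asym}
N^*(\infty,\gamma)=\frac{n-1}{2}\,\frac{\ln(1/\gamma)}{\ln(1/(1-\eps))}+O\big(\ln\ln(1/\gamma)\big).
\end{equation}
\end{thm}

Together with Proposition \ref{prop:net}, the lower bound also shows that $N^*(\infty,\gamma)$ is within absolute constants of $(n\ln(1/\gamma)+\ln(1/\beta))/\eps$ for all $\gamma\leq1/40$ and $\beta\leq1/2$.

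\subsection{Probabilistic feasibility for the distributed algorithm}
Let agent $i$ have constraints $X_i(\delta)$ and $N$ private scenarios, independent across agents. Suppose that the sets $X_i(\delta)$, over all $i$ and $\delta$, satisfy Assumption \ref{ass:main}. Let $f=\sum_if_i$, let $f^*$ be its minimum over $\bigcap_iK_i$, and let $\bar x+\rho\B$ be a ball contained in $\bigcap_iK_i$. This ball may depend on the data.

\begin{cor}\label{cor:alg}
Let $n,\eps,\gamma$ be as in Theorem \ref{thm:deep}. With probability at least $1-\bar\beta$, every $x\in\bigcap_iK_i^\gamma$ satisfies
\begin{equation}\label{eq:joint}
\mathbb{P}\Big\{\delta:\ x\notin\bigcap_{i=1}^mX_i(\delta)\Big\}\leq\ln\frac{1}{1-\eps}.
\end{equation}
Suppose also that $\tau=4\gamma/((n+1)\rho)<1$, and run \eqref{eq:alg} with $K_i^{2\gamma}$ in place of $K_i$, with weights and coefficients as in Section \ref{sec:reuse}. Then all iterates belong to $\bigcap_iK_i^\gamma$ from some finite iteration on, and their limit has cost at most $f^*+\tau(f(\bar x)-f^*)$.
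\end{cor}

\begin{proof}
Regard the $j$-th scenarios of the $m$ agents as one scenario, with constraint $\bigcap_iX_i(\delta_i^{(j)})$. Its risk is $1-\prod_i(1-V_i(x))$, where $V_i$ is the risk of agent $i$, and the sampled feasible set is $K=\bigcap_iK_i$. Since $K-K\subseteq K_i-K_i$, we have $\bigcap_iK_i^\gamma\subseteq K^\gamma$. Theorem \ref{thm:deep} and $\sum_iV_i\leq-\ln\prod_i(1-V_i)$ give \eqref{eq:joint}.

Since $K_i-K_i\subseteq2\B$, each $K_i^{2\gamma}$ contains $(1-\tau)K+\tau\bar x$, which has non-empty interior. So \cite[Theorem 1]{MFGP} applies, and convexity gives the cost bound. The limit lies in every $K_i^{2\gamma}$, which by \eqref{eq:deep} is contained in the interior of $K_i^\gamma$.
\end{proof}

Each agent can test membership in its own $K_i^\gamma$, so the certificate can be checked without exchanging scenarios. Neither $m$ nor $\rho$ enters \eqref{eq:betabar} or \eqref{eq:joint}.

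\section{Analysis and proofs of the theorems}\label{sec:proofs}
\subsection{Preparatory results}
The first two lemmas serve Theorem \ref{thm:main}. They provide thresholds, and then nested intervals, such that one cannot land between two consecutive members without knowing one of them.

\begin{lemma}\label{lem:ramsey}
For all $M\geq1$ and $\zeta>0$ there are $L$ and random integers $1\leq\theta_1<\cdots<\theta_M\leq L$ with the following property. For every $j<M$ and every $\{0,\ldots,L\}$-valued function $\ell$ of $(\theta_i)_{i\neq j,j+1}$, we have $\Pr\{\theta_j\leq\ell<\theta_{j+1}\}\leq\zeta$.
\end{lemma}

\begin{lemma}\label{lem:chain}
For all $M\geq1$ and $\zeta>0$ there is a random chain of non-empty closed intervals $[0,1]\supseteq I_1\supseteq\cdots\supseteq I_M$, taking finitely many values, such that the following holds for all small enough $\tau>0$. Put $I_j^+=I_j+[-\tau,\tau]$ and $I^+_{M+1}=\emptyset$. For every $j\leq M$ and every real function $w$ of $(I_i)_{i\neq j,j+1}$,
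\[
\Pr\{w\in I_j^+\setminus I_{j+1}^+\}\leq\zeta .
\]
\end{lemma}

The other two serve Theorem \ref{thm:deep}. Lemma \ref{lem:helly} is a quantitative Helly theorem of a known type \cite{IvanovNaszodi,AAK}, and its proof follows the approach of those papers. Lemma \ref{lem:patterns} is the key estimate. It applies the approximation technique of \cite{Dudley,Bronshtein} to the sum of the polars of the constraints, which linearizes all constraints on one common partition.

\begin{lemma}\label{lem:helly}
Let $n\geq2$, and let $K$ be a finite intersection of compact convex sets, with non-empty interior and barycenter $b$. There are an intersection $G$ of at most $2n+1$ of these sets and a convex set $C=-C$ such that $b+C\subseteq K\subseteq G\subseteq b+2n^2C$.
\end{lemma}

\begin{lemma}\label{lem:patterns}
Let $n,M\geq2$ and $\gamma\in(0,1]$, and let $X_1,\ldots,X_M\subset\R^n$ be compact convex sets with a common interior point. There is a family $\mathcal{J}$ of subsets of $\{1,\ldots,M\}$, with
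\[
|\mathcal{J}|\leq\tfrac{1}{48}(2n)^{8n}M^{4n}\gamma^{-(n-1)/2},
\]
such that, for every non-empty $I\subseteq\{1,\ldots,M\}$ and every $\gamma$-deep point $x$ of $\bigcap_{j\in I}X_j$, some $J\in\mathcal{J}$ is disjoint from $I$ and contains $\{j:x\notin X_j\}$.
\end{lemma}

\subsection{Algorithm analysis}
We prescribe a trajectory on the unit sphere for each sample. At every step it writes up to $n-2$ further scenarios into the low order digits of the iterate. The constraint $X(\delta)$ is the convex hull of the trajectories of all samples that contain $\delta$.

\begin{proof}[Proof of Theorem \ref{thm:overfit}]
\emph{1) Construction.} Let $p=n-2$, take an integer $M\geq(N+1)^2/\zeta$, and let $\mathbb{P}$ be uniform on $\Delta=\{1,\ldots,p\}\times\{1,\ldots,M\}$. We call $l$ the group of $(l,j)$. Write $\R^n=\R\times\R^p\times\R$, and let $e$ be the last coordinate vector. Starting from $(r_0,h_0)=(1,0)$, define
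\[
(r_t,h_t)=\big(r_{t-1},\,h_{t-1}+c(t-1)\big)/\nu_t,
\]
where $\nu_t>0$ normalizes the vector to unit length. Then $\nu_t>1$, $r_t>0$ and $0=h_0<h_1<\cdots<h_k<1$.

For $S\subseteq\Delta$, let $d_t^l(S)$ be the $t$-th largest $j$ with $(l,j)\in S$, or $0$ if there is none. Put $d_t(S)=(d_t^l(S))_{l=1}^p$. For a small $\eta>0$ and $0\leq t\leq k$, define
\begin{align*}
u_t(S)&=\textstyle\sum_{s=1}^t\eta^sd_s(S),\\
\xi_t(S)&=\big(r_t\sqrt{1-\|u_t(S)\|^2},\ r_tu_t(S),\ h_t\big).
\end{align*}
Each $\xi_t(S)$ is a unit vector. If $\eta\leq1/(2M+1)$ and $s\leq t$ is the first index with $d_s(S)\neq d_s(S')$, then
\begin{equation}\label{eq:sep}
\|\xi_t(S)-\xi_t(S')\|\geq r_t\eta^s/2 .
\end{equation}
Let $f(x)=\max\{h_k-e^\top x,0\}$, $x(0)=(1,0,0)$, and
\[
X(\delta)=\co\Big(\tfrac12\B\cup\{e\}\cup\{\xi_t(S):0\leq t\leq k,\ S\ni\delta\}\Big).
\]
We call the points in this union the generators of $X(\delta)$. Assumption \ref{ass:main} holds, and $x(0)=\xi_0(S)\in X_\Delta$.

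\emph{2) The iterates.} Let $S$ be the set of sampled scenarios. We claim that $x(t)=\xi_t(S)$ for $t\leq k$ if $\eta$ is small. Constants below may depend on $n,M,k$ and $c(\cdot)$, but not on $\eta$ or $S$. Fix $1\leq t\leq k$, and abbreviate $\xi=\xi_t(S)$, $d=d_t(S)$, $\nu=\nu_t$, $r=r_t$. By construction $\xi\in K$, and
\begin{align*}
v&:=\xi_{t-1}(S)+c(t-1)e-\xi\\
&\phantom{:}=(\nu-1)\xi+\nu r\,(\alpha,-\eta^td,0),
\end{align*}
where $\alpha=\sqrt{1-\|u_{t-1}(S)\|^2}-\sqrt{1-\|u_t(S)\|^2}=O(\eta^{t+1})$.

We show that $v$ is an outer normal to $K$ at $\xi$. If $d=0$ then $v=(\nu-1)\xi$, and this follows from $K\subseteq\B$. Otherwise let $p'$ be the number of groups with $d^l>0$, and write $v$ as the sum over these groups of
\[
v_l=\frac{(\nu-1)\xi+\nu r(\alpha,0,0)}{p'}-\nu r\eta^td^l\,e_l,
\]
where $e_l$ is the $l$-th coordinate vector of the middle block. Since $(l,d^l)\in S$, it suffices to check that $v_l^\top(\xi'-\xi)\leq0$ for every generator $\xi'\neq\xi$ of $X((l,d^l))$. Put $\varrho=\|\xi'-\xi\|$. From $\|\xi'\|\leq1=\|\xi\|$ we get $\xi^\top(\xi'-\xi)\leq-\varrho^2/2$, so that
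\begin{align}
v_l^\top(\xi'-\xi)\leq{}&-\frac{\nu-1}{2p}\varrho^2+O(\eta^{t+1})\varrho\nonumber\\
&-\nu r\eta^td^l\,e_l^\top(\xi'-\xi). \label{eq:normal}
\end{align}
Suppose first that $\xi'=\xi_t(S')$, with $S'\ni(l,d^l)$ and $d_s(S')=d_s(S)$ for all $s<t$. Then $d^l$ occurs in group $l$ of $S'$, but not among its $t-1$ largest members. Hence $d^l_t(S')\geq d^l$, and the last term of \eqref{eq:normal} is non-positive. Also $\varrho\geq r\eta^t/2$ by \eqref{eq:sep}, so \eqref{eq:normal} is negative for small $\eta$.

For every other generator, $\varrho$ is at least a positive constant times $\eta^{t-1}$. This follows from \eqref{eq:sep} if $\xi'=\xi_t(S')$, from the last coordinate if $\xi'=e$ or $\xi'=\xi_s(S')$ with $s\neq t$, and from the norm if $\xi'\in\frac12\B$. The last two terms of \eqref{eq:normal} are $O(\eta^t)\varrho$, so \eqref{eq:normal} is again negative for small $\eta$.

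Thus $\xi$ is the projection of $\xi_{t-1}(S)+c(t-1)e$ on $K$. Equivalently, it solves \eqref{eq:alg} for the linear cost $h_k-e^\top x$. As $f$ majorizes this cost and agrees with it at $\xi$, it also solves \eqref{eq:alg} for $f$. The claim follows by induction. Finally $f(x(k))=0$, so $x(k)$ is a minimizer and a fixed point of the iteration.

\emph{3) The risk.} Being an extreme point of $\B$, $x(k)$ lies in $X(\delta)$ only if it is a generator. By \eqref{eq:sep} this requires some $S'\ni\delta$ with $d_s(S')=d_s(S)$ for all $s\leq k$. Hence $x(k)$ violates every $(l,j)\notin S$ with $j>d^l_k(S)$. If $k>N$ then $d_k(S)=0$, which gives part 2).

For part 1), draw $N+1$ scenarios. They are distinct except with probability at most $(N+1)^2/M\leq\zeta$. In that case, each of the $k$ largest members of a group is violated by the iterate computed from the other $N$ scenarios. Exchangeability gives \eqref{eq:overfit}, and $\E\min\{k,Y\}\to k$ as $N\to\infty$. It remains to show that $\E\min\{k,Y\}\geq\frac12\min\{k,\E Y\}$. For $\E Y\leq k$ this follows from $\min\{k,Y\}\geq Y-Y(Y-1)/(2k)$ and $\E[Y(Y-1)]\leq(\E Y)^2$. The other case reduces to $\E Y=k$ by lowering the success probability.
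\end{proof}

\subsection{The lower bound for arbitrary rules}
We build constraints with one face for each state of the interaction. On every face, a valid reply discloses more than $(n-2)/2$ sampled scenarios. The network then moves to a face on which the disclosed scenarios impose no restriction, and hence are of no help to the agent.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p=n-2$. Fix $\alpha\in(2\eps,1)$, an integer $M$ with $(1-2k/M)\alpha>2\eps$, and $\zeta>0$.

\emph{1) A random instance.} Let $\Delta$ consist of $p$ groups of $M$ scenarios, each of probability $\alpha/(pM)$, and of one idle scenario of probability $1-\alpha$. A \emph{state} is a pair $q=(t,A)$, where $1\leq t\leq k$ and $A$ is a set of non-idle scenarios with more than $M-2k$ members in each group. Let $Q$ be the set of states.

For each state $q=(t,A)$ and each group $l$, draw independently a chain as in Lemma \ref{lem:chain}, with one interval for each member of $A$ in group $l$. Assign the intervals to these members in a fixed order, and call them the owners. Take $\tau\in(0,1)$ small enough for all chains. If $\delta\in A$ belongs to group $l$, let $B_q(\delta)$ be the set of $w\in[0,1]^p$ such that $w_l$ lies in the interval that $\delta$ owns in chain $(q,l)$. If $\delta\notin A$, let $B_q(\delta)=[0,1]^p$. The chains are nested, so $\bigcap_\delta B_q(\delta)\neq\emptyset$.

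Choose distinct unit vectors $u_q\in\R^2$, $q\in Q$, and $\kappa\in(0,1/2]$ with $u_q^\top u_{q'}\leq1-\kappa$ for $q\neq q'$. Choose $\sigma,\gamma>0$ with
\begin{equation}\label{eq:sigma}
p\sigma^2+36\gamma\leq2\kappa\tau,
\end{equation}
and set
\[
X(\delta)=\tfrac12\co\Big(\big(\tfrac12\B_2\times\sigma[0,1]^p\big)\cup\bigcup_{q\in Q}\big(\{u_q\}\times\sigma B_q(\delta)\big)\Big).
\]
Every realization satisfies Assumption \ref{ass:main}.

\emph{2) The network.} Initially $A$ contains all non-idle scenarios. At round $t$ the network puts $q=(t,A)$ and sends the projection query with $z=(u_q,0)$. Write the reply as $x=\frac12(y,\sigma w)$, with $y\in\R^2$ and $w\in\R^p$. We say that group $l$ is \emph{hit} if $w_l\in I_1^+$ in chain $(q,l)$. In that case $w_l\in I_j^+\setminus I_{j+1}^+$ for exactly one $j$, and the network removes from $A$ the owner of $I_j$ and, if it exists, that of $I_{j+1}$. Each group loses at most two members per round, so all $k$ queries are well defined.

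\emph{3) A valid reply hits more than $p/2$ groups.} The set $X_\Delta$ contains $\frac12(u_q,\sigma w')$ for any $w'\in\bigcap_\delta B_q(\delta)$, and the query has oscillation $9$. By \eqref{eq:valid} and \eqref{eq:sigma},
\[
\|y-2u_q\|^2\leq4\|x-z\|^2\leq1+p\sigma^2+36\gamma\leq1+2\kappa\tau .
\]
Suppose that $x\in X(\delta)$. Write $2x$ as a convex combination of points from the sets in the definition of $X(\delta)$, with weight $\lambda$ on $\{u_q\}\times\sigma B_q(\delta)$. Then $u_q^\top y\leq1-\kappa(1-\lambda)$, and so
\[
\|y-2u_q\|^2\geq(2-u_q^\top y)^2\geq1+2\kappa(1-\lambda).
\]
It follows that $1-\lambda\leq\tau$. Hence $w$ is within $\tau$ of $B_q(\delta)$ in the maximum norm, and if $\delta\in A$, its group is hit. Consequently, $x$ violates all members of $A$ in any group that is not hit. They have total probability more than $2\eps/p$ per group. Since $V(x)\leq\eps$, fewer than $p/2$ groups are not hit.

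\emph{4) Each hit removes a sampled scenario.} Fix a rule, a state $q=(t,A)$, a group $l$ and an index $j$. Consider the event that no owner of $I_j$ or $I_{j+1}$ in chain $(q,l)$ is sampled, and yet the reply at round $t$ has $w_l\in I_j^+\setminus I_{j+1}^+$.

Condition on which elements of $\Delta$ are sampled, on the randomness of the rule, and on all other chains. These are independent of chain $(q,l)$. If the owners are not sampled, the sets given to the rule are functions of $(I_i)_{i\neq j,j+1}$ alone. The first $t$ queries are computed from earlier replies and from chains with time index less than $t$. By induction, the first $t$ replies are also functions of $(I_i)_{i\neq j,j+1}$ alone. By Lemma \ref{lem:chain} the event has probability at most $\zeta$. A union bound shows that, except with probability $|Q|pM\zeta$, every hit removes a sampled scenario from $A$.

\emph{5) Conclusion.} No scenario is removed twice. Outside the exceptional event, $k$ valid replies therefore require more than $kp/2$ non-idle scenarios in the sample. Thus all replies are valid with probability at most
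\[
\Pr\{\Bin(N,\alpha)>kp/2\}+|Q|pM\zeta .
\]
This is an average over finitely many instances, so it holds for one of them. The choice of $\gamma$ does not depend on the rule, and $Q$ and $M$ do not depend on $\zeta$. Letting $\zeta\to0$ and then $\alpha\to2\eps$ gives \eqref{eq:main}.

If $\beta^*(N,k,0)\leq\beta\leq1/2$, then \eqref{eq:main} and Markov's inequality give $4\eps N/(kp)\geq1/2$. For $\eps\leq1/4$, \eqref{eq:main} also gives $\beta\geq(1-2\eps)^N\geq e^{-3\eps N}$. This is the lower bound in \eqref{eq:mainN}. The upper bound is \eqref{eq:plain} with $\theta=1/2$.
\end{proof}

\subsection{Unlimited reuse}
Theorem \ref{thm:deep} follows from Lemma \ref{lem:patterns} by symmetrization with a large auxiliary sample, as in \cite{STAB}.

\begin{proof}[Proof of Theorem \ref{thm:deep}]
The bound is trivial for $N=1$, so let $N\geq2$. Draw $M=N^2$ independent scenarios, and take as the sample those indexed by a uniformly random $N$-element set $I$. Let $\mathcal{J}$ be the family of Lemma \ref{lem:patterns} for the $M$ constraints. It does not depend on $I$.

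Suppose that some $x\in K^\gamma$ has $V(x)>\eps$, and select one on the basis of the sample. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, with conditional probability at least $1/2$, $x$ violates at least $\eps(M-N)-1$ of the other constraints. Then some $J\in\mathcal{J}$ of at least this size is disjoint from $I$. Given the $M$ scenarios, a fixed set $J$ of this size is disjoint from $I$ with probability at most
\[
\Big(1-\frac{|J|}{M}\Big)^N\leq\Big(1-\eps+\frac{\eps N+1}{N^2}\Big)^N\leq e^2(1-\eps)^N,
\]
because $(\eps N+1)/N^2\leq2(1-\eps)/N$. The probability in \eqref{eq:betabar} is therefore at most $2e^2(1-\eps)^N$ times the bound on $|\mathcal{J}|$. Since $2e^2<48$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
For the upper bound, reply with a minimizer of $g_t$ over $K^\gamma$. The cost condition in \eqref{eq:valid} follows from $X_\Delta\subseteq K$, \eqref{eq:shrink} and convexity. Theorem \ref{thm:deep} gives the risk condition for all rounds at once.

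For the lower bound let $h=9\gamma\leq1/2$, and let $u_1,\ldots,u_R$ be a maximal set of unit vectors with pairwise inner products at most $1-h$. The caps $\{u:u^\top u_q\geq1-h\}$ cover the unit sphere. The convex hull of a cap lies in the half-ball with the same base, whose radius is at most $\sqrt{2h}$. By monotonicity of surface area, a cap covers at most a fraction $\frac12(2h)^{(n-1)/2}$ of the sphere. Hence $R\geq2(18\gamma)^{-(n-1)/2}$.

Fix $\eps'\in(\eps,1)$, and let $F$ be a uniformly random subset of $\{1,\ldots,R\}$. Given $F$, a scenario is a subset $\delta\subseteq F$ that contains each element independently with probability $\eps'$, and
\[
X(\delta)=\{x\in\B:\ u_q^\top x\leq1-h\text{ for all }q\in\delta\}\supseteq\tfrac12\B .
\]
The network sends the projection queries $z=2u_q$, $q=1,\ldots,R$, which have oscillation $16$. If $q\in F$, a valid reply satisfies $u_q^\top x\leq1-h$, since otherwise its risk is at least $\eps'$. If $q\notin F$, then $u_q\in X_\Delta$, so a valid reply satisfies $\|x-2u_q\|^2\leq1+16\gamma$. This implies $u_q^\top x\geq1-8\gamma>1-h$. Valid replies thus identify $F$.

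Given the sample, the most probable value of $F$ is the union of the observed scenarios. This guess is correct with probability
\[
\big(1-\tfrac12(1-\eps')^N\big)^R\leq\exp\big(-\tfrac R2(1-\eps')^N\big),
\]
and no rule does better. Letting $\eps'\to\eps$ proves \eqref{eq:limit}. Solving both bounds for $N$ gives \eqref{eq:asym}.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have quantified the cost of reusing scenarios across adaptively chosen convex programs. Without loss of optimality, each round costs of the order of $n/\eps$ scenarios in the worst case, whatever the rule, and the proximal algorithm can incur this cost with no adversary present. With a relative tolerance $\gamma$ the total cost is bounded, grows like $\frac{n-1}{2}\ln(1/\gamma)$, and is attained by a local tightening of the constraints.

Three questions remain open. 1) The exact constant in Theorem \ref{thm:main}. 2) The value of $N^*(k,\gamma)$ between the two regimes. Our proof of Theorem \ref{thm:main} uses Ramsey's theorem and hence an extremely small $\gamma$, and techniques from differential privacy may give a sublinear dependence on $k$ at intermediate tolerances. 3) The dependence on $k$ for constraints of low description complexity. Our examples use sets with very many extreme points, as they must in view of \cite{Alamo}.

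\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:ramsey}]
The case $M=1$ is trivial. For $M\geq2$, Ramsey's theorem gives an $L$ with the following property. If the $(M-1)$-element subsets of $\{1,\ldots,L\}$ are colored with $(\lfloor M/\zeta\rfloor+1)^{M-1}$ colors, then some $M$-element set has all its $(M-1)$-element subsets of one color.

Consider the following finite zero-sum game. The minimizer picks a set $\theta=\{\theta_1<\cdots<\theta_M\}$. The maximizer picks functions $\ell_1,\ldots,\ell_{M-1}$ from $(M-2)$-element sets to $\{0,\ldots,L\}$. The payoff is the number of $j<M$ with
\begin{equation}\label{eq:gap}
\theta_j\leq\ell_j(\theta\setminus\{\theta_j,\theta_{j+1}\})<\theta_{j+1}.
\end{equation}
Fix a mixed strategy of the maximizer. For $T=\{T_1<\cdots<T_{M-1}\}$ let $\pi_j(T)=\Pr\{\ell_j(T\setminus\{T_j\})\geq T_j\}$, and color $T$ by the vector $(\lfloor M\pi_j(T)/\zeta\rfloor)_{j<M}$. For the set $\theta$ given by Ramsey's theorem, \eqref{eq:gap} has probability
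\[
\pi_j(\theta\setminus\{\theta_{j+1}\})-\pi_j(\theta\setminus\{\theta_j\})\leq\zeta/M .
\]
So the value of the game is at most $\zeta$. By the minimax theorem, some distribution of $\theta$ has expected payoff at most $\zeta$ against every choice of the functions, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Take $\theta$ and $L$ from Lemma \ref{lem:ramsey}, an integer $r\geq1$ with $2^{-r}\leq\zeta$, and an independent uniformly random word $s\in\{0,1\}^{rL}$. Binary words of length $i$ index the intervals at stage $i$ of the middle-thirds Cantor construction, and these are at mutual distance at least $3^{-i}$. Let $C_h$ be the interval indexed by the first $rh$ bits of $s$. Put $I_j=C_{\theta_j}$, and let $\tau<3^{-rL}/2$.

Let $j<M$. Let $\ell$ be the largest $h\in\{1,\ldots,L\}$ such that $w$ is within $\tau$ of $C_h$, or $0$ if there is none. Then $w\in I_j^+\setminus I_{j+1}^+$ if and only if $\theta_j\leq\ell<\theta_{j+1}$. For fixed $s$, $\ell$ is a function of $(\theta_i)_{i\neq j,j+1}$, so Lemma \ref{lem:ramsey} applies.

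For $j=M$, condition on $\theta$ and on the first $r\theta_{M-1}$ bits of $s$, with $\theta_0=0$. Then $w$ is fixed, while $I_M^+$ is uniformly distributed over at least $2^r$ disjoint intervals.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:helly}]
Write $K=\bigcap_jX_j$, and translate so that $b=0$. The set $P=\bigcup_jX_j^\circ$ is compact and spans $\R^n$, and $K^\circ=\co(P)$. From $-K\subseteq nK$ we get $-K^\circ\subseteq nK^\circ$. Choose $a_1,\ldots,a_n\in P$ maximizing $|\det(a_1,\ldots,a_n)|$. By Cramer's rule, every point of $P$ has coordinates in $[-1,1]$ in this basis. Hence $C=\{x:\sum_i|a_i^\top x|\leq1\}$ is contained in $K$.

The point $-n^{-2}\sum_ia_i$ belongs to $K^\circ$. By Carath\'eodory's theorem it lies in the convex hull of $n+1$ of the polars. Let $G$ be the intersection of the corresponding sets and of $n$ sets whose polars contain $a_1,\ldots,a_n$. For $x\in G$ we have $a_i^\top x\leq1$ and $-\sum_ia_i^\top x\leq n^2$. Therefore $\sum_i|a_i^\top x|\leq2n+n^2\leq2n^2$.
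\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:patterns}]
We associate a set $J$ with each pair $(I,x)$ and then count the possible outcomes. Put $K=\bigcap_{j\in I}X_j$ and
\[
r=\frac{1}{4n^2},\qquad\gamma'=\frac{\gamma}{16n^4},\qquad\sigma=\frac{1}{4n^4}\sqrt{\frac\gamma M}.
\]

\emph{1) Normalization.} There are at most $M^{2n+1}$ intersections $G$ of at most $2n+1$ of the sets. For each of them fix, by John's theorem \cite{Schneider}, affine coordinates in which $\B\subseteq G\subseteq n\B$. Fix also an $r$-net of $n\B$ with at most $(1+2n/r)^n\leq(9n^3)^n$ points.

Apply Lemma \ref{lem:helly} to $K$, and use the coordinates of the resulting $G$. The symmetric convex set $2n^2C$ contains a translate of $\B$, and hence $\B$ itself. Thus $b+2r\B\subseteq K$. Moving the origin to a net point within $r$ of $b$, we obtain $r\B\subseteq K\subseteq2n\B$.

Let $H=\{j:r\B\subseteq X_j\}$, so that $I\subseteq H$. For $j\in H$ let $\varphi_j(y)=\max_{a\in X_j^\circ}a^\top y$. Then $X_j=\{y:\varphi_j(y)\leq1\}$ and $0\in X_j^\circ\subseteq r^{-1}\B$. Since $x$ is $\gamma$-deep, $x+(r\gamma/n)\B\subseteq K$. As $\|x\|\leq2n$, this gives $(1+2\gamma')x\in K$, and so
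\begin{equation}\label{eq:margin}
\varphi_j(x)\leq1-\gamma'\quad\text{for all }j\in I .
\end{equation}

\emph{2) Simultaneous linearization.} For each unit vector $u$ and each $j\in H$, fix $a_j(u)\in X_j^\circ$ with $a_j(u)^\top u=\varphi_j(u)$. Put
\[
A(u)=\frac rM\sum_{j\in H}a_j(u),\qquad W=\B+\frac rM\sum_{j\in H}X_j^\circ .
\]
Then $\B\subseteq W\subseteq2\B$. The point $\Phi(u)=u+A(u)$ maximizes $y\mapsto u^\top y$ over $W$, so it lies on the boundary of $W$.

Fix a maximal set $U$ of unit vectors whose images under $\Phi$ are pairwise more than $\sigma$ apart. The open balls of radius $\sigma/2$ about these images are disjoint and lie in $(1+\sigma/2)W\setminus(1-\sigma/2)W$. Comparing volumes,
\[
|U|\leq\frac{n\sigma(3/2)^{n-1}2^n}{(\sigma/2)^n}=4n\Big(\frac6\sigma\Big)^{n-1}.
\]
Write $x=\|x\|u$ with $u$ a unit vector, and choose $v\in U$ with $\|\Phi(u)-\Phi(v)\|\leq\sigma$. The numbers $\varphi_j(u)-a_j(v)^\top u$, $j\in H$, are non-negative, and their sum is
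\begin{align*}
\frac Mr\big(A(u)-A(v)\big)^\top u&\leq\frac Mr\big(A(u)-A(v)\big)^\top(u-v)\\
&\leq\frac{M}{4r}\|\Phi(u)-\Phi(v)\|^2\leq Mn^2\sigma^2 .
\end{align*}
Here we used $A(v)^\top v\geq A(u)^\top v$, and then $4y^\top y'\leq\|y+y'\|^2$. Since $\|x\|\leq2n$ and $2n^3M\sigma^2\leq\gamma'$,
\begin{equation}\label{eq:linear}
\varphi_j(x)-\gamma'\leq a_j(v)^\top x\leq\varphi_j(x)\quad\text{for all }j\in H .
\end{equation}

\emph{3) Counting.} Define
\[
J=\{j:j\notin H\}\cup\{j\in H:\ a_j(v)^\top x>1-\gamma'\}.
\]
By \eqref{eq:margin} and \eqref{eq:linear}, $J$ is disjoint from $I$ and contains every $j$ with $x\notin X_j$. Once $G$, the net point and $v$ are given, $J$ is determined by which of at most $M$ fixed halfspaces contain $x$. By Sauer's lemma this leaves at most $\sum_{i=0}^n\binom Mi\leq M^n$ possibilities. The number of sets $J$ is therefore at most
\begin{align*}
&M^{2n+1}\,(9n^3)^n\cdot4n\big(24n^4\sqrt{M/\gamma}\big)^{n-1}\,M^n\\
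&\qquad\leq\frac{(216n^7)^n}{6n^3}\,M^{4n}\gamma^{-(n-1)/2}.
\end{align*}
Since $216n^7\leq(2n)^8$ and $6n^3\geq48$, the proof is complete.
\end{proof}

\end{document}
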